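# Efficient Non-parametric Differentially Private Confidence Intervals for the Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private confidence intervals for the median can be valid in finite samples without a model for the population. Existing constructions pay for this with a margin that grows with the ratio of a prespecified range to a granularity, and they cover more often than requested. This paper removes both costs for populations that are smooth near the median, without assuming smoothness for validity. Our interval takes no range or granularity and is valid for every distribution and sample size. If the density is positive and Hölder continuous at the median, its error probabilities converge to their nominal values at every privacy level that permits consistent inference. Its one-sided version then has the smallest possible asymptotic margin, including the constant, under both pure and Gaussian differential privacy. Under Gaussian differential privacy the two-sided version is within a factor $2/\sqrt3$ of the same lower bound. Under both notions the two-sided factor can be brought arbitrarily close to one at high confidence levels.

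## 1 Introduction

Medians of confidential variables, such as household income, are routinely published together with a margin of error. Under differential privacy (DP), this margin has to reflect both the sampling and the protection of the data. Users need it to be honest whatever the population looks like, and they would like it to be no larger than necessary.

Drechsler, Globus-Harris, McMillan, Sarathy and Smith (2021) met the first requirement. Their private intervals are valid for every continuous distribution whose median lies in a known range $\mathcal R$. Their leading algorithm, `ExpMech`, moves the ranks of the classical interval outward by an amount of order $\varepsilon^{-1}\log(|\mathcal R|/\theta)$, estimates those order statistics privately, and pads the result by a granularity $\theta$. They observed substantial over-coverage. They asked whether it is inherent, and which distributional assumptions would remove it.

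In this paper we strengthen their validity theorem, answer this question for smooth populations, and determine how short a valid private interval can be. Let $n$ be the sample size and $\lambda$ the privacy parameter. Thus $\lambda=\varepsilon$ for pure DP, and $\lambda=\sqrt{2\rho}$ for Gaussian DP, which implies $\rho$-concentrated DP. Call a population *regular* if its density $f$ is positive and Hölder continuous at the median $m$. Our findings, for an algorithm we call `Envelope`, are as follows.

- **Validity.** The interval is valid for every $n$ and every distribution on $\mathbb R$, including those with atoms. It needs no range and no granularity (Theorem 5.1).

- **Coverage.** At every regular population the error probabilities converge to their nominal values whenever $n\lambda\to\infty$, which is necessary for any valid interval to shrink. For fixed $\lambda$, the over-coverage can be made $O(n^{-1/2})$, as for the classical non-private interval (Theorem 5.2).

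- **One-sided bounds.** At regular populations our upper bound is asymptotically the most accurate among all valid bounds with the same pure or Gaussian guarantee (Theorems 5.3 and 5.4). In the Gaussian case, with $z$ the usual normal quantile, the optimal margin is
$$\frac{z}{nf(m)}\sqrt{\frac n4+\frac1{2\rho}} .$$
There is no logarithm, and the two sources of error add in variance.

- **Two-sided intervals.** Both endpoints can be released with $2/(3\rho)$ in place of $1/(2\rho)$. This is within 15.5% of the lower bound at every privacy level, and matches it when $n\rho\to\infty$. With suitable noise, under either privacy notion, the ratio to the lower bound tends to one as the confidence level tends to one (Theorem 5.5).

Section 2 collects definitions and related work. Section 3 explains the design and Section 4 states the algorithm. Section 5 presents the guarantees, and Section 6 lists what remains open. All proofs are in the Appendix.

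## 2 Preliminaries

### 2.1 Differential Privacy

Datasets $d,d'\in\mathbb R^n$ are neighbors if one is obtained from the other by replacing a record. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Definition 2.1** (Dwork et al., 2006; Dong et al., 2022; Bun and Steinke, 2016). Let the following inequalities range over all neighbors $d,d'$ and all events $E$. A mechanism $M$ is

- $\varepsilon$-DP (pure DP) if $\Pr[M(d)\in E]\le e^\varepsilon\Pr[M(d')\in E]$;
- $\mu$-GDP (Gaussian DP) if $\Pr[M(d)\in E]\le\Phi\big(\Phi^{-1}(\Pr[M(d')\in E])+\mu\big)$;
- $\rho$-CDP (concentrated DP) if $D_\kappa(M(d)\|M(d'))\le\rho\kappa$ for all $\kappa>1$, where $D_\kappa$ is the Rényi divergence.

We treat the first two notions together and say *$\lambda$-private* for either $\lambda$-DP or $\lambda$-GDP. Correspondingly, $Z^*$ denotes a standard Laplace or a standard normal variable. The next facts are from the papers just cited unless indicated.

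**Lemma 2.1.**

1. Privacy is preserved by post-processing. Under adaptive composition, the parameters $\varepsilon$ add and the squares $\mu^2$ add.
2. $\mu$-GDP implies $(\mu^2/2)$-CDP. Also, $\varepsilon$-DP implies $\sqrt{\pi/2}\,\varepsilon$-GDP (Liu et al., 2022).
3. Adding $Z^*/\lambda$ to a statistic of sensitivity one is $\lambda$-private. Adding $\mathcal N(0,\Sigma)$ to a vector is $\mu$-GDP if every change $v$ between neighbors has $v^\top\Sigma^{-1}v\le\mu^2$.
4. If $u(d,t)$ has sensitivity one and $\nu$ is a fixed density, sampling $t$ with density proportional to $e^{\varepsilon u(d,t)/2}\nu(t)$ is $\varepsilon$-DP (McSherry and Talwar, 2007).

### 2.2 Confidence Intervals for the Median

The records are drawn i.i.d. from $P$, which has distribution function $F$. A median is any $m$ with $F(m-)\le\frac12\le F(m)$. Put
$$r(t)=\#\{i:d_i\le t\},\qquad \bar r(t)=\#\{i:d_i\ge t\}.$$

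**Definition 2.2.** A random set $I$ computed from the data is *valid at level $a$* if $\Pr(m\notin I)\le a$ for every $P$ and every median $m$ of $P$. An interval $[L,U]$ is an *equal-tailed $(1-\alpha)$-confidence interval* if $(-\infty,U]$ and $[L,\infty)$ are both valid at level $a=\alpha/2$.

Throughout, $a\in(0,\frac12)$ and $z=\Phi^{-1}(1-a)$. The classical interval inverts the sign test, and the best private sign test is known. Under GDP let $\zeta=Z^*/\lambda$. Under pure DP let $\zeta$ be the Tulap variable $\lfloor E_1/\lambda\rfloor-\lfloor E_2/\lambda\rfloor+E_3$. Here $E_1,E_2$ are standard exponential, $E_3$ is uniform on $(-\frac12,\frac12)$, and all three are independent.

**Lemma 2.2** (Awan and Slavković, 2018; Awan and Vadhan, 2023). Let $b_1,\dots,b_n$ be i.i.d. Bernoulli$(p)$ and let $k\in\mathbb R$. Consider the test that rejects when $\sum_i b_i>k+\zeta$. At every $p>\frac12$, it has the largest power among $\lambda$-private tests whose rejection probability at $p=\frac12$ does not exceed its own.

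### 2.3 Related Work

The closest work is Drechsler et al. (2021), whose `ExpMech` still serves as the median-specific baseline in recent comparisons (Shoham et al., 2025). Later non-parametric methods use resampling (Chadha et al., 2024; Shoham et al., 2025; Pandey et al., 2026). They handle many statistics, but their coverage guarantees are asymptotic and require the privacy error to be negligible relative to the sampling error. Chen et al. (2026) account for both errors in smooth M-estimation, also asymptotically. Sun et al. (2023) and Humphries et al. (2026) give intervals for the sample median rather than the population median.

Worst-case rank error must grow with the size of the domain, even under approximate DP, where the growth is very slow (Bun et al., 2015; Cohen et al., 2023). No improvement of worst-case quantile algorithms can therefore give a margin free of the range.

Several of our ingredients are known. Lipschitz extensions were brought to DP by Blocki et al. (2013) and Kasiviswanathan et al. (2013). Related extensions give point estimates of the median in Cummings and Durfee (2020) and Tzamos et al. (2020). Our first stage is the quantile mechanism of Smith (2011). Noise adapted to the shape of the sensitivity set goes back to Hardt and Talwar (2010); see Joseph and Yu (2024) and Lebeda (2024) for coordinates that move in a common direction. Our lower bounds use the duality between tests and confidence sets (Pratt, 1961), Lemma 2.2, and a coupling in the style of Karwa and Vadhan (2018). To our knowledge, what is new is that a single private release can nearly invert the optimal private sign test while remaining valid for all distributions.

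## 3 Designing Efficient DP Confidence Intervals

### 3.1 Why the sign test cannot simply be inverted

Lemma 2.2 suggests an ideal procedure: draw $\zeta$ once, and exclude every $t$ with $r(t)>k+\zeta$. Each of these tests is private, but the boundary between rejection and acceptance is a data point, so it cannot be published. The exponential mechanism hides this boundary at the price of a rank error. A coverage analysis must then allow for the worst rank error over all datasets, which is the source of the logarithm in `ExpMech`.

### 3.2 One noisy statistic for all the tests

We instead use a statistic whose approximation error can only lengthen the interval. For $\delta\in(0,\frac12]$, define the mutually inverse increasing functions
$$g(y)=\max(e^{\delta}y,\,e^{-\delta}y),\qquad \psi(x)=\psi_\delta(x)=\min(e^{\delta}x,\,e^{-\delta}x).$$
Given a window $[A,B]$ and a guess $h>0$ of the typical gap between adjacent records, let
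$$T_U=\sup_{A\le t\le B}\big\{t-h\,g(r(t)-k)\big\}.$$
Each term extrapolates from the rank of $t$ to the location of rank $k$, and we keep the most pessimistic extrapolation. This statistic has three useful properties.

First, its sensitivity is at most $he^\delta$ on every dataset. Second, if a point $t$ of the window exceeds $T_U+h\xi$, then $r(t)>k+\psi(\xi)$. So one noise variable $\xi$ controls the sign tests at all points, however poor the guess $h$ is. Third, if $h$ is accurate, the kink in $g$ gives the expression in braces a downward drift on both sides of rank $k$. The supremum then costs only about $1/\delta$ ranks.

## 4 Algorithm

### 4.1 Confidence intervals based on a Lipschitz envelope, `Envelope`

Let $\nu$ be the standard Cauchy density. The one-sided version of the algorithm uses $Z_U=Z^*$ and omits everything with subscript $L$. The two-sided version uses an admissible pair $(Z_L,Z_U)$, defined in Section 4.2. We write $\xi_L=e^{2\delta}Z_L/\lambda$ and $\xi_U=e^{2\delta}Z_U/\lambda$.

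> **Algorithm 1:** `Envelope`, a $\lambda$-private algorithm
>
> **Data:** $d\in\mathbb R^n$. **Privacy parameter:** $\lambda>0$. **Hyperparameters:** $a\in(0,\frac12)$, $\delta\in(0,\frac12]$, $w\in(0,n/8]$.
>
> 1. Let $k\in\mathbb R$ solve $\Pr\big(\mathrm{Bin}(n,\frac12)>k+\psi(\xi_U)\big)=a$, with the two variables independent.
> 2. Draw $A$ and $B$ independently, with densities proportional to $\exp\big(-\frac{\delta\lambda}{8}|r(t)-j|\big)\nu(t)$, for $j=\frac n2-w$ and $j=\frac n2+w$ respectively.
> 3. If $A\ge B$, return $L=-\infty$ and $U=\infty$. Otherwise put $h=(B-A)/(2w)$.
> 4. Draw the noise and compute
> $$\tilde T_U=\sup_{A\le t\le B}\{t-h\,g(r(t)-k)\}+h\xi_U,\qquad \tilde T_L=\inf_{A\le t\le B}\{t+h\,g(\bar r(t)-k)\}+h\xi_L .$$
> 5. Put $U=\max(A,\tilde T_U)$ if $\tilde T_U<B$, and $U=\infty$ otherwise. Put $L=\min(B,\tilde T_L)$ if $\tilde T_L>A$, and $L=-\infty$ otherwise.
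> 6. Return $[L,U]$, which is empty if $L>U$.

Step 1 does not use the data, and it has a unique solution because the noise has a positive density. The other steps need one sort and a constant number of passes over the data.

For $K\sim\mathrm{Bin}(n,\frac12)$ independent of the noise, define
$$E_U=\{K>k+\psi(\xi_U)\},\qquad E_L=\{n-K>k+\psi(-\xi_L)\}.$$
Step 1 gives each of these events probability $a$. They can overlap slightly, so we also consider *joint calibration*, in which $k$ solves $\Pr(E_L\cup E_U)=\alpha$. Compared with $a=\alpha/2$, this can only lower $k$ and shorten the interval.

### 4.2 Noise for two endpoints

Replacing a record moves the two statistics in Step 4 in the same direction. We therefore do not have to split the privacy budget between them.

**Definition 4.1.** A pair $(Z_L,Z_U)$ is *admissible* if both of the following hold.

- Its coordinates are integrable and have the same positive, symmetric, unimodal density.
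- For every $\lambda>0$, releasing $S(d)+(Z_L,Z_U)/\lambda$ is $\lambda$-private whenever $S(d)-S(d')\in[0,1]^2\cup[-1,0]^2$ for all neighbors.

Appendix E verifies that the following default pairs are admissible. Under GDP we use the centered normal pair with variances $4/3$ and correlation $1/2$. Under pure DP we use the density $e^{-\|y\|}/6$, where
$$\|y\|=\max(|y_1|,|y_2|,|y_1-y_2|).$$

### 4.3 A note on hyperparameters

Neither $\delta$ nor $w$ affects privacy or validity, and neither is measured in the units of the data. Our *default tuning* is
$$N=\min(n\lambda,\sqrt n),\qquad \delta=\frac1{\max(2,\log N)},\qquad w=\frac{n}{\max(8,\sqrt N)} .$$

The output is occasionally unbounded, which no range-free method can avoid. Indeed, comparing $P$ with a point mass at $x$ and using group privacy bounds $\Pr(U\ge x)$ below by a positive number independent of $x$.

If a range is known, the output may be intersected with it. One may also run `Envelope` with parameters $(1-\delta)\lambda$ and $(1-\delta)a$, and intersect the output with any $\delta\lambda$-DP interval whose endpoints are valid at level $\delta a$. The result is $\lambda$-private, each endpoint is valid at level $a$, and it inherits any worst-case width guarantee of the second interval.

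## 5 Results and Discussion

### 5.1 Privacy and validity

**Theorem 5.1.** For all values of its parameters, `Envelope` is $\lambda$-private, and each of $(-\infty,U]$ and $[L,\infty)$ is valid at level $a$. Under joint calibration, $[L,U]$ is valid at level $\alpha$.

### 5.2 Coverage

The remaining results use a local condition on the population.

**Definition 5.1.** $P$ is *$(\delta,w)$-flat* if there is a compact interval $J$ with $F(J)=[\frac12-\frac{2w}n,\frac12+\frac{2w}n]$ such that the restriction of $P$ to $J$ has a density $f$ with $\sup_Jf\le e^{\delta/4}\inf_Jf$.

For such $P$, put $\nu_J=|J|\min_J\nu$ and
$$\eta=\frac{\delta}{1+\lambda\sqrt n}+\frac1{\delta\sqrt n}+\exp\Big(-\frac{\delta^2w^2}{512\,n}\Big)+\frac1{\delta\nu_J}\exp\Big(-\frac{\delta^2\lambda w}{256}\Big).$$
Below, $C$ denotes constants that depend only on the law of $Z_U$.

**Theorem 5.2.** If $P$ is $(\delta,w)$-flat, then $\Pr(U<m)$ and $\Pr(L>m)$ lie in $[a-C\eta,\,a]$. Under joint calibration,
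$$1-\alpha\le\Pr(L\le m\le U)\le1-\alpha+C\eta .$$

Formally, $P$ is *regular* if near $m$ it has a density with $f(m)>0$ and $f(t)-f(m)=O(|t-m|^\beta)$ for some $\beta>0$. The algorithm knows none of these quantities.

**Lemma 5.1.** Let $n\to\infty$.

1. Suppose $P$ is regular and $\lambda=\lambda_n$ satisfies $n\lambda\to\infty$. Under the default tuning, $P$ is eventually flat and $\eta\to0$.
2. Suppose $\lambda$ is fixed and $P$ has a density that is continuous and positive at $m$. With $\delta=\frac12$ and $w=\min(n/8,n^{3/4})$, $P$ is eventually flat and $\eta=O(n^{-1/2})$.

Thus validity for all distributions does not force over-coverage at smooth ones, even when privacy noise dominates sampling error. The cost of locating the data survives only in the last term of $\eta$. It affects the sample size at which the guarantees take hold, but not the limiting width.

### 5.3 Optimality

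**Theorem 5.3.** Let $U$ be the output of the one-sided version and let $P$ be $(\delta,w)$-flat. Let $I$ be any $\lambda$-private confidence set that is valid at level $a$. Then for every $t$ with $\frac12<F(t)\le\frac12+\frac w{2n}$,
$$\Pr(t\notin I)\le\Pr(U<t)+C\eta/a. \tag{1}$$
If $I$ is only required to be $\rho$-CDP, then for every $P$ and every $t$ with $\frac12<F(t)<1$,
$$\Pr(t\notin I)\le a+n\big(F(t)-\tfrac12\big)\min\big(\sqrt{2/n},\sqrt{\rho/2}\big). \tag{2}$$

By (1), no competitor excludes a false value noticeably more often than `Envelope`, even if the competitor was designed for the true $P$. The proof uses validity only at one distribution, whose median is $t$ and which is continuous whenever $P$ is. Knowing a range that contains $t$ therefore does not help.

Integrating (2) over $t$ shows that, at a regular $P$, the expected width of a valid CDP interval tends to zero only if $n\sqrt\rho\to\infty$. In that case it is at least of order $(\sqrt n+1/\sqrt\rho)/(nf(m))$.

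### 5.4 Width

Let $G$ be standard normal and independent of the noise. Put $\sigma_n=\sqrt n/2+1/\lambda$, and let $q_n$ be the $(1-a)$-quantile of $\frac{\sqrt n}2G+Z_U/\lambda$.

**Theorem 5.4.** Let $P$ be regular, fix $a$, use the default tuning, and let $n\to\infty$ with $n\lambda\to\infty$. With $K=r(m)$,
$$nf(m)(U-m)=q_n-\big(K-\tfrac n2\big)+Z_U/\lambda+o_P(\sigma_n),$$
$$nf(m)(L-m)=-q_n-\big(K-\tfrac n2\big)+Z_L/\lambda+o_P(\sigma_n).$$

**Corollary 5.1.** In the setting of Theorem 5.4, consider $\sqrt{2\rho}$-GDP and put
$$s_*^2=\frac n4+\frac1{2\rho},\qquad s^2=\frac n4+\frac2{3\rho}.$$

1. The one-sided bound satisfies $nf(m)(U-m)/s_*\Rightarrow\mathcal N(z,1)$.
2. Every $\sqrt{2\rho}$-GDP upper bound $U'$ that is valid at level $a$ satisfies, for all $x>0$,
$$\limsup_n\Pr\big(nf(m)(U'-m)<xs_*\big)\le\Phi(x-z).$$
This applies to each side of every equal-tailed interval.
3. For the two-sided interval, both $nf(m)(U-m)/s$ and $nf(m)(m-L)/s$ converge to $\mathcal N(z,1)$. Here $s/s_*\le2/\sqrt3$, and $s/s_*\to1$ if $n\rho\to\infty$.

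**Comparison with `ExpMech`.** The non-private margin is $z/(2\sqrt n f(m))$, so our two-sided margin is larger by the factor $\sqrt{1+8/(3n\rho)}$. For `ExpMech`, the padding is comparable to the optimal margin only if $\theta=O(1/N)$. Its extra rank margin is then at least of order $(\log N)/\sqrt\rho$. Consequently, when $n\rho$ is bounded, its margin exceeds ours by a factor of order at least $\log N$. It matches the non-private margin only when $n\rho\gg\log^2n$, whereas $n\rho\to\infty$ suffices for `Envelope`.

**High confidence levels.** Write $q_n^*$ for the value of $q_n$ when $Z_U=Z^*$. By Theorems 5.3 and 5.4, $q_n^*/(nf(m))$ is the smallest asymptotic median of $U'-m$ over all valid $\lambda$-private upper bounds $U'$. At high confidence levels, both endpoints can nearly attain it simultaneously.

**Theorem 5.5.** Under either privacy notion, for every $\gamma>0$ there are an admissible pair and $a_0>0$ such that $q_n\le(1+\gamma)q_n^*$ for all $a\le a_0$, all $n$ and all $\lambda$.

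## 6 Conclusion

We showed that a private confidence bound for the median can be valid for every population and, at regular populations, asymptotically as accurate as the best private sign test. The price of privacy is then one noise variable added to one count.

Several questions remain. We have not found the optimal two-sided constant at a fixed confidence level when $n\lambda^2$ is bounded. Under GDP it lies between $1$ and $2/\sqrt3$ times the one-sided constant. Our constants are sharp among pure or Gaussian DP procedures, while among all CDP procedures we prove only that the order is optimal. Finally, this is a theoretical study. The default tuning was chosen to adapt to every Hölder exponent, and its error bound converges slowly, so good choices for small samples call for experiments.

# Appendix

We represent the records as $d_i=F^{-1}(V_i)$ with $V_i$ i.i.d. uniform on $(0,1)$, and put $R(v)=\#\{i:V_i\le v\}$. Then $r(t)=R(F(t))$ for every $P$. We take $K=R(\frac12)\sim\mathrm{Bin}(n,\frac12)$ in the events $E_L$ and $E_U$.

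## A Details: Privacy and validity

**Lemma A.1.** `Envelope` is $\lambda$-private.

*Proof.* Each draw in Step 2 is $(\delta\lambda/4)$-DP. Fix $A<B$, and replace one record by a larger value. At every $t$, the count $r(t)$ falls by $0$ or $1$, and $\bar r(t)$ rises by $0$ or $1$. Since $g$ is increasing and $e^\delta$-Lipschitz, the supremum and the infimum in Step 4 both rise by an amount in $[0,he^\delta]$. After division by $he^\delta$, the noise is $(Z_L,Z_U)/(e^{-\delta}\lambda)$. Hence Step 4 is $e^{-\delta}\lambda$-private, by admissibility in the two-sided case and by Lemma 2.1 in the one-sided case.

The remaining steps are post-processing. For $\delta\le\frac12$ we have
$$\frac\delta2+e^{-\delta}\le1,\qquad 2\cdot\frac\pi2\Big(\frac\delta4\Big)^2+e^{-2\delta}\le1 .$$
By Lemma 2.1, these give the claim for pure DP and for GDP respectively. ∎

**Lemma A.2.** The following hold for every $k$, every dataset and every outcome of the randomness.

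- If $U<t$, then $r(t')>k+\psi(\xi_U)$ for some $t'<t$.
- If $L>t$, then $\bar r(t')>k+\psi(-\xi_L)$ for some $t'>t$.

*Proof.* If $U<t$, then $A\le U<B$ and $\tilde T_U\le U$. Choose $t'\in(U,\min(t,B))$. Since $t'\in[A,B]$,
$$t'>\tilde T_U\ge t'-h\,g(r(t')-k)+h\xi_U .$$
Thus $g(r(t')-k)>\xi_U$, and we apply $\psi$. If $L>t$, choose $t'\in(\max(t,A),L)$. Then $t'<\tilde T_L\le t'+h\,g(\bar r(t')-k)+h\xi_L$, and we conclude in the same way. ∎

*Proof of Theorem 5.1.* Privacy is Lemma A.1. Let $m$ be any median. For $t'<m$ we have $F(t')\le\frac12$, so $r(t')\le K$. For $t'>m$ we have $\bar r(t')\le n-r(m)\le n-K$. Lemma A.2 gives
$$\{U<m\}\subseteq E_U,\qquad\{L>m\}\subseteq E_L. \tag{3}$$
The claims follow from the choice of $k$, since $-\xi_L$ has the law of $\xi_U$. ∎

## B Details: Coverage analysis

We show that the implication in Lemma A.2 is nearly an equivalence at flat populations. We begin with the first stage of the algorithm.

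**Lemma B.1.** Let $P$ be $(\delta,w)$-flat. With probability at least $1-C\eta$, we have $A,B\in J$ and
$$F(A)<\tfrac12-\tfrac w{2n},\qquad F(B)>\tfrac12+\tfrac w{2n},\qquad e^{-\delta/2}\le nhf(t)\le e^{\delta/2}\ \text{ for all }t\in J .$$

*Proof.* Put $\Delta=\delta w/32$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\sup_t|r(t)-nF(t)|\le\Delta$ except with probability $2e^{-2\Delta^2/n}$. Fix such a dataset and a target $j=\frac n2\pm w$.

The set $\{t:|nF(t)-j|\le\Delta\}$ lies in $J$ and carries a fraction $\delta/64$ of its $P$-mass. Its length is therefore at least $e^{-\delta/4}\delta|J|/64$, and its $\nu$-mass is at least $\delta\nu_J/100$. On this set $|r(t)-j|\le2\Delta$. On the set $\{t:|nF(t)-j|>4\Delta\}$ we have $|r(t)-j|>3\Delta$. So Step 2 lands in the latter set with probability at most
$$\frac{100}{\delta\nu_J}e^{-\delta\lambda\Delta/8}=\frac{100}{\delta\nu_J}e^{-\delta^2\lambda w/256}.$$

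Outside these events, $nF(A)$ and $nF(B)$ are within $\delta w/8$ of their targets. This gives the claims about $A$ and $B$. If $\bar f$ is the average of $f$ over $[A,B]$, then
$$nh\bar f=\frac{n(F(B)-F(A))}{2w}\in\big[1-\tfrac\delta8,\,1+\tfrac\delta8\big]\subseteq[e^{-\delta/4},e^{\delta/4}].$$
Flatness gives the last claim. ∎

**Lemma B.2.** Let $p\in[\frac14,\frac34]$ and $k\in\mathbb R$. The probability that $R(p)-k$ lies in the closed interval with endpoints $e^{-3\delta}Z_U/\lambda$ and $e^{3\delta}Z_U/\lambda$ is at most
$$C\Big(\frac\delta{1+\lambda\sqrt n}+\frac1{\sqrt n}\Big).$$
This interval contains $Z_U/\lambda$, $\psi(\xi_U)$ and $g(\xi_U)$.

*Proof.* A symmetric unimodal density is at most $1/(2|u|)$ at $u$. Given $y=\lambda(R(p)-k)$, the event requires $Z_U$ to lie between $e^{-3\delta}y$ and $e^{3\delta}y$. Its probability is thus at most $3\delta$.

Alternatively, condition on $Z_U$. The interval has length at most $C\delta|Z_U|/\lambda$, and every atom of $\mathrm{Bin}(n,p)$ has mass at most $C/\sqrt n$. This gives the bound $C(1+\delta/\lambda)/\sqrt n$. The smaller of the two bounds has the stated order. The last assertion follows from $\xi_U=e^{2\delta}Z_U/\lambda$. ∎

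The next lemma quantifies the drift created by the kink. For $p\in[\frac14,\frac34]$, let
$$Y=\sup_{0\le v\le1}\big\{R(p)-R(v)+\psi_{\delta/2}(n(v-p))\big\}.$$

**Lemma B.3.** If $j\le np+\delta n/32$, then $\Pr(Y>y\mid R(p)=j)\le4e^{-\delta y/4}$ for all $y\ge0$.

*Proof.* Put $\tau=\delta/4$. Let $H(u)$ count how many of $M$ i.i.d. uniform points on $[0,1]$ lie in $[0,u]$. We first show that each of
$$\sup_{0\le u\le1}\{H(u)-e^{\tau}Mu\},\qquad\sup_{0\le u\le1}\{e^{-\tau}Mu-H(u)\} \tag{4}$$
exceeds $y$ with probability at most $2e^{-\tau y}$.

Let $\Pi$ be a Poisson process of rate $M$. Since $e^\tau-1\le\tau e^\tau$ and $1-e^{-\tau}\ge\tau e^{-\tau}$, both $\exp(\tau(\Pi(u)-e^\tau Mu))$ and $\exp(\tau(e^{-\tau}Mu-\Pi(u)))$ are supermartingales starting at one. With $\Pi$ in place of $H$, the maximal inequality therefore bounds each probability by $e^{-\tau y}$.

We now use the standard Poisson comparison. Given $\Pi(1)$, the points of $\Pi$ in $[0,1]$ are i.i.d. uniform. The first supremum in (4) increases when points are added, and the second increases when points are removed. The integer $M$ is a median of $\Pi(1)$, so each of $\Pi(1)\ge M$ and $\Pi(1)\le M$ has probability at least $\frac12$. Passing from $\Pi$ to $H$ thus costs at most a factor of two.

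Condition on $R(p)=j$. There are then $j$ uniform points in $[0,p]$ and $n-j$ uniform points in $(p,1]$. The assumption on $j$ gives $j\le e^\tau np$ and $n-j\ge e^{-\tau}n(1-p)$. For $v\le p$, substitute $u=(p-v)/p$. The expression defining $Y$ is then bounded by the first supremum in (4), with $M=j$. For $v\ge p$, substitute $u=(v-p)/(1-p)$. It is then bounded by the second, with $M=n-j$. A union bound completes the proof. ∎

**Lemma B.4.** Let $P$ be $(\delta,w)$-flat and let $|F(t_0)-\frac12|\le\frac w{2n}$. For every $k$,
$$\Pr\big(r(t_0)>k+\psi(\xi_U),\ U\ge t_0\big)\le C\eta,\qquad \Pr\big(\bar r(t_0)>k+\psi(-\xi_L),\ L\le t_0\big)\le C\eta .$$

*Proof.* Write $p=F(t_0)$ and $\xi=\xi_U$, so that $r(t_0)=R(p)$. Suppose that the event of Lemma B.1 holds and that
$$R(p)-Y\ge k+g(\xi). \tag{5}$$
For $t\in[A,B]$, put $x=(t-t_0)/h$ and $y=n(F(t)-p)$. By Lemma B.1, $y$ is $x$ times a factor in $[e^{-\delta/2},e^{\delta/2}]$, so $\psi_{\delta/2}(y)\ge\psi(x)$. The slopes of $\psi$ are $e^{\pm\delta}$, so $\psi(x+\xi)\le\psi(x)+g(\xi)$. Hence
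$$r(t)\ge R(p)-Y+\psi_{\delta/2}(y)\ge k+g(\xi)+\psi(x)\ge k+\psi(x+\xi).$$
Applying $g$ gives $t-h\,g(r(t)-k)+h\xi\le t_0$. Therefore $\tilde T_U\le t_0$. Equality has probability zero, and $A<t_0<B$, so $U<t_0$ almost surely on this event.

It remains to bound the probability that $R(p)>k+\psi(\xi)$ while (5) fails. In that case either
$$\psi(\xi)<R(p)-k\le g(\xi)\qquad\text{or}\qquad 0<R(p)-k-g(\xi)<Y .$$
The first event has probability at most $C\eta$ by Lemma B.2.

For the second, condition on $\xi$, which is independent of the data. By Hoeffding's inequality, $R(p)>np+\delta n/32$ has probability at most $e^{-\delta^2n/512}\le C/(\delta\sqrt n)$. Sum over the other values $j>k+g(\xi)$ of $R(p)$. Each has probability at most $C/\sqrt n$, so by Lemma B.3 they contribute at most
$$\frac C{\sqrt n}\sum_{i\ge0}4e^{-\delta i/4}\le\frac C{\delta\sqrt n}.$$

This proves the first inequality. Negating the data and the noise exchanges $U$ with $-L$ and preserves flatness. It also exchanges the laws of $A$ and $-B$, because $\nu$ is symmetric. The second inequality follows. ∎

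*Proof of Theorem 5.2.* For flat $P$ we have $r(m)=K$ and $\bar r(m)=n-K$ almost surely. By Lemma B.4 with $t_0=m$, each inclusion in (3) loses probability at most $C\eta$. ∎

*Proof of Lemma 5.1.* In part 1, $N\to\infty$, and eventually $\delta=1/\log N$ and $w/n=N^{-1/2}$. So $|J|$ and $\nu_J$ are of order $N^{-1/2}$, and $\sup_Jf/\inf_Jf=1+O(N^{-\beta/2})=1+o(\delta)$. This proves flatness. Moreover,
$$\delta\sqrt n\ge\delta N,\qquad \delta^2w^2/n\ge\delta^2N,\qquad\delta^2\lambda w\ge\delta^2\sqrt N,$$
so every term of $\eta$ tends to zero.

In part 2, $J$ shrinks to $m$, so continuity gives flatness, and $\nu_J$ is of order $n^{-1/4}$. The first two terms of $\eta$ are $O(n^{-1/2})$. The others decay faster than any power of $n$. ∎

## C Details: Lower bounds

*Proof of Theorem 5.3.* Let $p=F(t)$. We turn $I$ into a test on bits $b_1,\dots,b_n$. Draw $d_i$ from $P$ conditioned on $(-\infty,t]$ if $b_i=1$, and from $P$ conditioned on $(t,\infty)$ otherwise. Reject if $t\notin I$.

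For Bernoulli$(p)$ bits the records have law $P$, so the power is $\Pr(t\notin I)$. For Bernoulli$(\frac12)$ bits their law has median $t$, so the size is at most $a$. For neighboring bit vectors, the generated datasets can be coupled to be neighbors. The right-hand sides of the pure and Gaussian privacy inequalities are concave in the probability, so Jensen's inequality shows that the test is $\lambda$-private.

With $k$ from Step 1, define
$$\pi(v)=\Pr(R(v)>k+\psi(\xi_U)),\qquad\pi^*(v)=\Pr(R(v)>k+\zeta).$$
We can couple $\zeta$ and $Z^*$ so that $|\zeta-Z^*/\lambda|\le\frac32$; under pure DP, take $Z^*=E_1-E_2$. By Lemma B.2 and the bound on binomial atoms, $|\pi(v)-\pi^*(v)|\le C\eta$ on $[\frac14,\frac34]$. In particular $\pi^*(\frac12)\ge a-C\eta$.

Keep each rejection of our test with probability $c=\min(1,\pi^*(\frac12)/a)$. The resulting test is private and has size at most $\pi^*(\frac12)$. Lemma 2.2 gives $c\Pr(t\notin I)\le\pi^*(p)$. Since $1-c\le C\eta/a$,
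$$\Pr(t\notin I)\le\pi(p)+C\eta/a .$$
Lemma B.4 gives $\pi(p)\le\Pr(U<t)+C\eta$, which proves (1).

For (2), put $\Delta=p-\frac12$. The Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(\frac12)$ is at most $4\Delta^2$. By Pinsker's inequality, the power of the test exceeds its size by at most $\Delta\sqrt{2n}$.

The two datasets can also be coupled to differ in $n\Delta$ records on average. Under $\rho$-CDP, each replacement moves the output law by at most $\sqrt{\rho/2}$ in total variation, again by Pinsker's inequality. So the power also exceeds the size by at most $n\Delta\sqrt{\rho/2}$. ∎

## D Details: Asymptotic width

*Proof of Theorem 5.4.* Since $\delta\to0$, we have $\psi(\xi_U)=Z_U/\lambda+o_P(\sigma_n)$. We first show that
$$k=\tfrac n2+q_n+o(\sigma_n),\qquad q_n=O(\sigma_n). \tag{6}$$
It suffices to consider subsequences along which $\sqrt n/(2\sigma_n)$ converges to some $c\in[0,1]$. Along such a subsequence, both $(K-\frac n2-\psi(\xi_U))/\sigma_n$ and $(\frac{\sqrt n}2G+Z_U/\lambda)/\sigma_n$ converge in law to $cG+(1-c)Z_U$. This law has a positive density. The $(1-a)$-quantiles $(k-\frac n2)/\sigma_n$ and $q_n/\sigma_n$ therefore have the same finite limit, which proves (6).

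Put
$$X_n=\frac{nf(m)(U-m)}{\sigma_n},\qquad X_n'=\frac{q_n-(K-\frac n2)+Z_U/\lambda}{\sigma_n}.$$
Fix $x\in\mathbb R$ and let $t=m+x\sigma_n/(nf(m))$. Since $\sigma_n$ is of order $n/N$, we have $t\to m$ and $nF(t)=\frac n2+x\sigma_n+o(\sigma_n)$. Also $\sigma_n/w\to0$, so Lemma B.4 applies at $t$ for large $n$. By Lemmas A.2, B.4 and 5.1, the events $\{X_n<x\}$ and $\{r(t)>k+\psi(\xi_U)\}$ differ by a set of probability $o(1)$.

The variance of $r(t)-K$ is $O(\sigma_n)$, and $\sigma_n\to\infty$. Hence $r(t)=K+x\sigma_n+o_P(\sigma_n)$. By (6), the second event is $\{X_n'<x+o_P(1)\}$. Thus, for all $x$ and all $\gamma>0$,
$$\Pr(X_n<x,\ X_n'>x+\gamma)\to0,\qquad\Pr(X_n\ge x,\ X_n'<x-\gamma)\to0 .$$
The sequence $X_n'$ is tight. Applying these limits on a fine finite grid in a large compact interval gives $X_n-X_n'\to0$ in probability, as in Ghosh (1971). The expansion of $L$ follows by reflection. ∎

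*Proof of Corollary 5.1.* Here $\lambda^2=2\rho$ and the noise is normal. So $q_n=zs_*$ in the one-sided case and $q_n=zs$ in the two-sided case, and both $s_*$ and $s$ are of order $\sigma_n$. Parts 1 and 3 follow from Theorem 5.4 and the central limit theorem. Part 2 follows from part 1 and (1), with $I=(-\infty,U']$ and $t=m+xs_*/(nf(m))$. ∎

## E Details: Noise for two endpoints

**Lemma E.1.** The default pairs of Section 4.2 are admissible.

*Proof.* For the normal pair, $v^\top\Sigma^{-1}v=v_1^2-v_1v_2+v_2^2$. This function is even and convex, and it is at most one at the vertices of $[0,1]^2$. Lemma 2.1 applies.

For the pure pair, $\|v\|\le1$ on $[0,1]^2\cup[-1,0]^2$. A shift by $\lambda v$ therefore changes the density by a factor of at most $e^\lambda$. Integrating out one coordinate gives the marginal density $(2+|u|)e^{-|u|}/6$, which has the required properties. ∎

**Lemma E.2.** Under either privacy notion, for every $\gamma>0$ there are an admissible pair and $b<\infty$ such that $|Z_U|$ is stochastically dominated by $b+(1+\gamma)|Z^*|$.

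*Proof.* Under pure DP the default pair works. Indeed, $\Pr(|Z_U|>x)=(1+x/3)e^{-x}$, which is at most $e^{-(x-b)/(1+\gamma)}$ for all $x\ge0$ if $b$ is large.

Under GDP, let $Z=(Z_L,Z_U)$ have density proportional to $e^{-\Omega}$, where
$$\Omega(y)=\frac{(\|y\|-b)_+^2}{2(1+\gamma)} .$$
This density is positive, even, log-concave and invariant under exchanging the coordinates. Its marginals therefore satisfy the first condition of Definition 4.1.

Let $W=(\|Z\|-b)_+/(1+\gamma)$. The density of $\|Z\|$ at $u$ is proportional to $u\exp(-(u-b)_+^2/(2(1+\gamma)))$, with normalizing constant at least $b^2/2$. So the density of $W$ at $x>0$ is at most
$$\frac{2(1+\gamma)}{b^2}\big(b+(1+\gamma)x\big)e^{-(1+\gamma)x^2/2}.$$
Choose $b$ so large that this is at most $\phi(x)$ for all $x>0$. Then $W$ is stochastically dominated by $\max(G,0)$. The claimed domination follows from $|Z_U|\le\|Z\|\le b+(1+\gamma)W$.

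It remains to prove privacy. For any event $D$ of probability $\kappa\le\frac12$,
$$\mathbb E[W1_D]\le\int_0^\kappa\Phi^{-1}(1-u)\,du=\phi(\Phi^{-1}(\kappa)). \tag{7}$$
Fix $v$ with $\|v\|\le1$ and a Borel set $E$ that is neither null nor conull. Put $p(s)=\Pr(Z+sv\in E)$. Differentiating under the integral gives
$$p'(s)=\mathbb E\big[\partial_v\Omega(Z)\,1\{Z+sv\in E\}\big].$$
We have $|\partial_v\Omega(Z)|\le W$ almost surely, and $\mathbb E\,\partial_v\Omega(Z)=0$. We may thus apply (7) to whichever of $\{Z+sv\in E\}$ and its complement has probability at most $\frac12$. This gives $|p'(s)|\le\phi(\Phi^{-1}(p(s)))$. Hence $\Phi^{-1}(p(s))$ is $1$-Lipschitz in $s$. Comparing $s=0$ with $s=\lambda$ yields the $\lambda$-GDP inequality. ∎

*Proof of Theorem 5.5.* Write $Q(\cdot)$ for the $(1-a)$-quantile. If $X$ has a symmetric unimodal density, then $\Pr(|X+y|>x)$ is nondecreasing in $|y|$. Consequently $Q(X+S)\le Q(X+S')$ whenever $S$ and $S'$ are symmetric and independent of $X$, and $|S|$ is stochastically dominated by $|S'|$.

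Take the pair of Lemma E.2 with $\gamma/2$ in place of $\gamma$, and put $Z'=b\,\mathrm{sign}(Z^*)+(1+\frac\gamma2)Z^*$. Using the comparison in the first and last inequalities,
$$q_n\le Q\Big(\frac{\sqrt n}2G+\frac{Z'}\lambda\Big)\le\frac b\lambda+Q\Big(\frac{\sqrt n}2G+\Big(1+\frac\gamma2\Big)\frac{Z^*}\lambda\Big)\le\frac b\lambda+\Big(1+\frac\gamma2\Big)q_n^* .$$
The same comparison gives $q_n^*\ge Q(Z^*)/\lambda$. Therefore
$$\frac{q_n}{q_n^*}\le1+\frac\gamma2+\frac b{Q(Z^*)} .$$
The last term does not depend on $n$ or $\lambda$, and it tends to zero as $a\to0$. ∎
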